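# How Much Must a Gaze Calibration Store to Beat an Offset? Bounds for Gaussian and Strongly Log-Concave Appearance Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaze decomposition calibrates a subject-independent gaze estimator by adding two numbers to its output. Chen and Shi found that it outperforms much richer calibration methods when calibration data are scarce. We determine how much a method must store about a subject in order to do better. In our main model, appearance, noise and gaze are Gaussian, and the appearance covariance and signal-to-noise ratio are bounded. Gaze acts linearly, through a signature that is an arbitrary $\lambda$-Lipschitz function of the subject. We construct an estimator whose offset is computed from $S$ images of one target. Its mean squared error is at most $1+1/S$ times that of *any* method storing $m$ bits, plus $O(\lambda^2(m+\log^2(e/\lambda)))$. The competitor may use unlimited calibration data and computation. The bound is dimension free, and the term $\lambda^2m$ is sharp. When $\lambda$ is of order $n^{-1/2}$ for $n$ pixels, a constant improvement over the ideal offset therefore requires $\Omega(n)$ bits. For finitely many targets, a similar bound holds with arbitrary dependence on gaze. For all strongly log-concave appearance distributions, we prove a version for infinitesimal gaze shifts, in which the offset estimator is granted half the noise variance. This version fails if log-concavity is replaced by concentration of measure.

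## 1 Introduction

Gaze estimated from ordinary cameras is useful in interfaces, robotics and the study of behavior. Its accuracy improves considerably when the estimator is calibrated to the user. A designer must decide what calibration should adjust. The options include an output offset, a latent code, the last layer and the whole network.

Chen and Shi [1], [2] argued for the simplest option, which they call gaze decomposition. In their experiments, an offset was overtaken only when more than 32 targets were used. With a single target it beat every method they tried, and they expected that more complex methods would not overtake it.

Their theoretical model cannot test this expectation. In that model, a gaze shift changes the image of every subject by the same vector, so an offset is sufficient by construction. In real images, the change depends on the eyelids, iris and skin of the subject. A calibration that learned this *gaze signature* might be far more accurate than an offset.

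We let the signature be an arbitrary bounded Lipschitz function of the subject, and compare an offset with all calibration methods at once. A method is charged only for the information it retains. With Gaussian appearance, noise and gaze, bounded appearance covariance and bounded signal-to-noise ratio, we obtain a sharp answer. Up to a logarithmic allowance, each stored bit improves on the ideal offset by at most $O(\lambda^2)$, where $\lambda$ is the Lipschitz constant (Theorem 1). This holds even when different subjects have nearly orthogonal signatures. A single target suffices to attain it.

Large records can do better. We give a model in which every offset estimator is useless, while $O(\lambda^{-2})$ bits taken from one image of one target reduce the error by a large factor (Theorem 2). Within this class of models, the expectation in [1] is thus correct for compact calibrations, up to the stated losses, and false in general.

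The principle extends in two directions. For classification among finitely many targets, it nearly suffices to adjust the biases of the output logits (Theorem 3). For any strongly log-concave population and infinitesimal gaze shifts, a compact calibration gains essentially no more over an offset than halving the noise variance would (Theorem 4).

All results assume that the population distribution is known. We do not study the amount of training data needed.

## 2 Related Work

### 2.1 Calibration in Appearance-Based Gaze Estimation

Krafka et al. fitted a subject-specific regressor to network features [3]. Lindén et al. estimated a latent vector for each subject [4]. Park et al. adapted the last layers by meta-learning [5]. Liu et al. compared each test image with stored calibration images [6]. Theorem 1 constrains designs of the first three kinds when the adapted parameters occupy few bits. The method in Theorem 2 is of the fourth kind.

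Chen and Shi proved that the optimal linear estimators with and without calibration coincide when gaze and identity act in orthogonal subspaces and the noise is white [1]. Corollary 1 is an approximate nonlinear counterpart. Li and Zhang studied minimax personalization of a black-box regressor from few labeled samples [7]. Their constraint is sample size, whereas ours is storage.

### 2.2 Estimation under Communication Constraints

A calibration record can be viewed as a message sent to the test-time estimator. The idea that only marginal statistics survive a low-rate link is due to work on i.i.d. sources, by Amari for estimation [8] and by Shalaby and Papamarcou for testing [9]. See the survey [10].

The Gap-Hamming theorem of Chakrabarti and Regev is a related bound for inner products [11]. Sawettamalya and Yu treat sums of independent copies of other functions [12]. Hadar et al. found the communication complexity of estimating a correlation from i.i.d. pairs, even with interaction [13]. Sahasranand and Tyagi considered vector correlations [14], and Barnes et al. bounded the Fisher information of quantized samples [15].

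These results rely on independent samples. We have a single test image, whose score is nonlinear in the subject and need not be a sum of independent terms. Our main technical result, Lemma 2, is a dimension-free one-way inequality for such scores. Proposition 1 shows that the i.i.d. principle can fail once independence is removed.

### 2.3 Analytic Tools

Conditioning on a variable that makes the two observations independent is an idea we take from [13]. We use a continuum of such variables along a Brownian path. Lemma 1 follows the approach of second-order Poincaré inequalities [16]. Theorem 4 uses the Helffer–Sjöstrand representation [17] and the classical fact that the curl commutes with pullback by a flow. The gradient energy in its proof is a Wasserstein information [18], [19].

## 3 Methodology

### 3.1 Image Formation

A subject has appearance factors $c\sim\mathcal N(0,I_p)$ and an offset $b\sim\mathcal N(0,\Sigma_b)$ between the visual and optic axes. The gaze is $g\sim\mathcal N(0,I_2)$ and the noise is $v\sim\mathcal N(0,I_n)$. These four variables are independent. The image is
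$$X=Wc+U(c)\,t+v,\qquad t=g-b. \tag{1}$$

After whitening, the image equation of [1] is the case of constant $U$. We take $g$, rather than the optic axis $t$, to be independent of $b$, because targets are chosen without regard to the subject.

Fix $K\ge1$ and $0<\lambda\le1$, and put $L=\log(e/\lambda)$. A map $u:\mathbb R^p\to\mathbb R^n$ is *admissible* if $\sup|u|\le K$ and $u$ is $\lambda$-Lipschitz.

**Assumption A.** The operator norms satisfy $\|W\|\le K$ and $\|\Sigma_b\|\le K^2$. The map $c\mapsto U(c)a$ is admissible for every unit vector $a\in\mathbb R^2$.

For example, each column of $U$ may be $n^{-1/2}$ times the output of any 1-Lipschitz network with values in $[-1,1]^n$. Then $\lambda=\sqrt{2/n}$. Throughout, $C$ denotes a constant depending only on $K$, whose value may change from line to line.

### 3.2 Calibration Complexity

A *record* is a random variable $M$ such that $(c,b,M)$ is independent of the gaze and noise of the test image. It has *size at most $m$* if the mutual information in nats satisfies $I(M;c\mid b)\le m$. Every record of $m$ bits qualifies, however many images and targets were used to compute it. Define
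$$\mathrm{MSE}_m=\inf E\,|g-F(X,M,b)|^2,$$
where the infimum is over all records of size at most $m$ and all measurable $F$. The competitor is given $b$ for free.

### 3.3 Estimator

Let
$$\Sigma=I+WW^\top,\quad \Gamma=(I+W^\top W)^{-1},\quad G=\Gamma W^\top,\quad R=WG=I-\Sigma^{-1}.$$
We write $X_0=Wc+v$, and $\xi$ denotes an independent standard normal vector. Given $X_0=x$, the law of $c$ is $\mathcal N(Gx,\Gamma)$. For a bounded map $u$, define
$$\bar u(x)=E\,u(Gx+\Gamma^{1/2}\xi),\qquad (\mathcal Tu)(c)=R\,E\,\bar u(Wc+\xi).$$

The operator $\mathcal T$ contracts the supremum norm and the Lipschitz constant by a factor of at most $K^2/(1+K^2)$. For admissible $u$, the series $w=\sum_{k\ge0}\mathcal T^ku$ therefore satisfies
$$w=u+\mathcal Tw,\qquad \sup|w|\le C,\qquad \mathrm{Lip}(w)\le C\lambda. \tag{2}$$
Set
$$\phi_u(x)=\langle\bar w(x),\Sigma^{-1}x\rangle-\operatorname{div}\bar w(x),\qquad \beta_u(\theta)=E\,\phi_u(\theta+\xi), \tag{3}$$
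$$\mathcal I(u,u')=E\langle\nabla\phi_u(X_0),u'(c)\rangle .$$

Applying these definitions to the two columns of $U$ gives $\mathbb R^2$-valued functions $\phi,\beta$ and a $2\times2$ matrix $\mathcal I$. We show in Section S.3 that $\mathcal I$ is symmetric and $0\preceq\mathcal I\preceq K^2I$. The subject-independent estimator is
$$\hat t(x)=A\phi(x),\qquad A=(I+\mathcal I)^{-1}.$$
It is nonlinear in general. For constant $U$, it reduces to $\phi(x)=U^\top x$.

### 3.4 Testing and Calibration

The subject looks at the single target $g=0$. This gives images $X_j=\theta_0+v_j$ for $1\le j\le S$, with $\theta_0=Wc-U(c)b$ and independent noise. As in [2], we average the residuals:
$$\hat g=\hat t(X)+\hat b_S,\qquad \hat b_S=-\frac1S\sum_{j=1}^S\hat t(X_j).$$
The ideal offset is $\hat b_\infty=-A\beta(\theta_0)$. We write $\mathrm{MSE}_{\rm dec}(S)=E|g-\hat g|^2$.

## 4 Theoretical Analysis

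All proofs are in the Supplementary Material.

### 4.1 Single Gaze Target Calibration

**Theorem 1.** *In model (1) under Assumption A, for all $m\ge0$ and $1\le S\le\infty$,*
$$\mathrm{MSE}_{\rm dec}(S)\le\Big(1+\frac1S\Big)\mathrm{MSE}_m+C\lambda^2(m+L^2).$$
*Moreover, $|\mathrm{MSE}_{\rm dec}(\infty)-\operatorname{tr}A|\le C\lambda\sqrt L$.*

One estimator thus competes with every calibration of size $o(\lambda^{-2})$. The next result shows that the dependence on $m$ is correct.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all $K$ and $\lambda$, some model satisfying Assumption A has both of the following properties.*

1. *Every estimator $f(X)+o$, where $o$ is a record and both terms are square integrable, has mean squared error at least $2$.*
2. *For each integer $1\le j\le K^2/\lambda^2$, a record of $2j$ bits, computed from one image of one target, achieves mean squared error at most $2/(1+c_0\lambda^2j)$.*

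The improvement in this model is at least $\lambda^2j/C$. For the largest $j$, the error is $O(K^{-2})$.

### 4.2 Gaze Estimation without Calibration

**Corollary 1.** *Under Assumption A, suppose that $W^\top U(c)=0$ for all $c$. Put $\Sigma_t=I+\Sigma_b$. Then the mean squared error of $(I+\mathcal I\Sigma_t)^{-1}\phi(X)$ exceeds that of the best uncalibrated estimator by at most $C\lambda^2L^2$.*

Under orthogonality, the same nonlinear network $\phi$ therefore serves with and without calibration. Only a fixed $2\times2$ output gain changes.

### 4.3 Nonlinear Dependence on Gaze

Let a label $y\in\{1,\dots,q\}$ have probabilities $\pi_y>0$ and be independent of the subject, the record and the noise. Suppose that
$$X=Wc+u_y(c)+v,$$
with $c,v$ Gaussian as above, $\|W\|\le K$, and each $u_y$ admissible. No relation between the $u_y$ is assumed.

**Theorem 3.** *There are offsets $o_y(c)$ with the following property. Fix a finite set of decisions and a loss with values in $[0,1]$. Take the decision that is optimal for label probabilities proportional to*
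$$\exp\{\phi_{u_y}(X)+o_y(c)\}.$$
*Its risk exceeds that of any rule based on $(X,M)$, with $I(M;c)\le m$, by at most $C_q\lambda(\sqrt m+L)$. The constant $C_q$ depends only on $K$ and $q$.*

These are ideal offsets, computed from the subject rather than from finitely many images.

### 4.4 Robustness to Non-Gaussian Appearance

A density $e^{-V}$ is *$\alpha$-strongly log-concave* if $V(x)-\alpha|x|^2/2$ is convex. Let $\theta\in\mathbb R^n$ be a subject's noise-free image. For a scalar gaze shift $t$, let
$$X=\theta+t\,u(\theta)+\sigma v.$$

The *response* of a square-integrable statistic $F$ is the derivative of its mean at $t=0$, which equals $E_0[F\langle u,v\rangle]/\sigma$. Its *precision* is its squared response divided by $E_0F^2$.

Let $P_{\rm dec}(\sigma^2)$ be the supremum of the precision over statistics $f(X)+o(\theta)$ with square-integrable terms. Let $P_m(\sigma^2)$ be the supremum over statistics $F(X,M)$, where $(\theta,M)$ is independent of $v$ and $I(M;\theta)\le m$. Thus $P_m$ is the best Fisher information obtainable with a record of size $m$.

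**Theorem 4.** *Suppose that $\theta$ is $K^{-2}$-strongly log-concave, and that $u$ is bounded and $\lambda$-Lipschitz. Then*
$$\sqrt{P_m(1)}\le\sqrt{P_{\rm dec}(1/2)}+3(1+K^2)\lambda\sqrt m .$$

The error term depends on neither the dimension nor $\sup|u|$. Concentration of measure alone does not give such a bound.

**Proposition 1.** *Let $\theta=2\sqrt N\,Q$, where $Q$ is a Haar-distributed $N\times N$ unitary matrix, viewed in $\mathbb R^{2N^2}$. Let $u(\theta)=i\theta/N$. Then $P_{\rm dec}(\sigma^2)=0$ for all $\sigma>0$, while a one-bit record achieves precision at least $2/\pi^2$ at $\sigma=1$.*

Here $\lambda=1/N$ and $|u(\theta)|=2$. The law of $\theta$ satisfies a logarithmic Sobolev inequality with a constant independent of $N$ [20].

## 5 Conclusion

In our main model, the part of a subject's gaze signature that is cheap to exploit can already be exploited by a subject-independent network and an offset. The remainder can be recovered only at a rate of $O(\lambda^2)$ per stored bit. This offers an explanation for the findings of [1] that does not depend on overfitting. It also suggests that substantial gains require either a large record, such as a stored image, or a few appearance factors that strongly affect the signature.

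The sharp bound needs Gaussian appearance, and its constant depends on the signal-to-noise bound $K$. The log-concave bound is local and grants the offset a factor of two in noise variance. We do not know whether that factor is necessary, and we have not measured $\lambda$ on real images.

## Supplementary Material: Detailed Theoretical Analysis

### S.1 Standard Facts

We write $\|Y\|_2=(E|Y|^2)^{1/2}$ and $(Da)_{ij}=\partial_ja_i$. The Frobenius norm is $\|\cdot\|_F$.

**(F1) Poincaré and transport inequalities** [21]–[23]. If $\nu$ is $\alpha$-strongly log-concave, then $\operatorname{Var}_\nu f\le\alpha^{-1}E_\nu|\nabla f|^2$. For any law $\mu$ and any vector-valued Lipschitz $f$,
$$|E_\mu f-E_\nu f|^2\le 2\alpha^{-1}\mathrm{Lip}(f)^2\,\mathrm{KL}(\mu\|\nu).$$

**(F2) Entropy inequality.** $E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log E_\nu e^f$.

**(F3) Matrix Khintchine inequality** [24]. For symmetric matrices $H_j$ and integers $k\ge1$,
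$$E\operatorname{tr}\Big(\sum_j\xi_jH_j\Big)^{2k}\le(2k)^k\operatorname{tr}\Big(\sum_jH_j^2\Big)^k.$$

**(F4) Gaussian smoothing.** If $\tilde f(z)=Ef(z+\sqrt a\,\xi)$, then both $a\|D\tilde f(z)\|_F^2$ and $\frac12a^2\|D^2\tilde f(z)\|_F^2$ are at most $E|f(z+\sqrt a\,\xi)|^2$. This is Bessel's inequality for Hermite polynomials of degrees one and two.

The functions that we integrate by parts are smooth, with derivatives of at most polynomial growth.

### S.2 The Estimator Responds Almost Linearly

**Lemma 1.** *Let $u,u'$ be admissible, $\tau\ge0$ and $h=\tau u'(c)$. Then $\|\phi_u(X_0)\|_2\le C$, $\|\nabla\phi_u(X_0+h)\|_2\le C(1+\tau)$, and*
$$\|\phi_u(X_0+h)-\phi_u(X_0)-\tau\mathcal I(u,u')\|_2\le C\lambda\sqrt L\,(1+\tau)^3. \tag{4}$$
*The same bound holds for $\beta_u(Wc+h)-\beta_u(Wc)-\tau\mathcal I(u,u')$.*

*Proof.* Let $\alpha\sim\mathcal N(0,\Gamma/2)$ be independent of everything else, and put $\tilde w(z)=Ew(z+\alpha)$. Then $\bar w(x)=E\tilde w(Gx+\alpha)$. Since $\Gamma W^\top=G$, integration by parts in $\alpha$ gives
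$$\phi_u(x)=E_\alpha\langle\tilde w(Y),V\rangle,\qquad Y=Gx+\alpha,\quad V=\Sigma^{-1}x-2W\alpha. \tag{5}$$
At $x=X_0$, we have $\operatorname{Cov}(Y,V)=G-\Gamma W^\top=0$. Hence $Y$ and $V$ are independent, and $\operatorname{Cov}V=I+R\preceq2I$. The first bound follows.

Let $H_j=\nabla^2\tilde w_j(Y)$. Since $\Gamma\succeq I/(1+K^2)$, we can apply (F4) to $w$ and to its directional derivatives. By (2),
$$\|D\tilde w\|_F\le C,\qquad\operatorname{tr}\sum_jH_j^2\le C,\qquad\Big\|\sum_jH_j^2\Big\|=\sup_{|a|=1}\|D\partial_a\tilde w(Y)\|_F^2\le C\lambda^2.$$
Write $V=(I+R)^{1/2}\xi$. Then $\sum V_jH_j=\sum\xi_jH_j'$, with $\sum H_j'^2\preceq2\sum H_j^2$. Applying (F3) given $Y$ yields
$$E\Big\|\sum_jV_jH_j\Big\|^{2k}\le\lambda^{-2}(C\lambda^2k)^k\qquad(k\ge1).$$

The Hessian in $x$ of the integrand in (5) is $G^\top(\sum V_jH_j)G$ plus a matrix of norm at most $C\lambda$. Its gradient is $\Sigma^{-1}\tilde w(Y)+G^\top D\tilde w(Y)^\top V$. Given $Y$, this gradient is Gaussian with second moment at most $C$. Summing exponential series and using Jensen's inequality in $\alpha$, we obtain
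$$E\exp\frac{\|\nabla^2\phi_u(X_0)\|^2}{C\lambda^2}\le C\lambda^{-2},\qquad E\exp\frac{|\nabla\phi_u(X_0)|^2}{C}\le C.$$
For $0\le a\le1$, the law of $X_0+ah$ has divergence at most $K^2\tau^2/2$ from that of $X_0$. By (F2),
$$E\|\nabla^2\phi_u(X_0+ah)\|^2\le C\lambda^2(L+\tau^2),\qquad E|\nabla\phi_u(X_0+ah)|^2\le C(1+\tau^2). \tag{6}$$

Now expand $\phi_u(X_0+h)$ to first order. By (6), the remainder has $L^2$ norm at most $C\tau^2\lambda\sqrt{L+\tau^2}$. The linear term is $\tau\langle\nabla\phi_u(X_0),u'(c)\rangle$, whose mean is $\tau\mathcal I(u,u')$. Its gradient in $(c,v)$ has length at most $C\tau(\|\nabla^2\phi_u\|+\lambda|\nabla\phi_u|)$. By (F1) and (6), its standard deviation is at most $C\tau\lambda\sqrt L$. This proves (4). Conditioning on $c$ gives the claim for $\beta_u$. ∎

### S.3 A Small Record Reveals Only the Additive Part of the Score

**Lemma 2.** *Let $u,u',\tau,h$ be as in Lemma 1. Let $(c,M)$ be independent of $v$, with $I(M;c)\le m$. Put $\theta=Wc+h$, $X=\theta+v$ and*
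$$\zeta_u=\langle u(c),v\rangle-\phi_u(X)+\beta_u(\theta).$$
*Then*
$$\|E[\zeta_u\mid X,M]\|_2\le C\lambda\big(\sqrt m+(1+\tau)L\big).$$
*If $\tau=0$, then $E[\zeta_u\mid X]=0$.*

*Proof.* By duality, it suffices to bound $E[\zeta_uF]$ for $F=F(X,M)$ with $\|F\|_2\le1$. By density, we may take $F$ to be a finite sum of products of a smooth compactly supported function of $X$ and a bounded function of $M$. Derivatives below act on the image argument.

Let $B_s$ be a Brownian motion independent of $(c,M)$ with $B_1=v$, and put $Z_s=\theta+B_s$. Let $F_s,\phi_s,w_s$ be the convolutions of $F,\phi_u,\bar w$ with $\mathcal N(0,(1-s)I)$. Evaluated at $Z_s$, these functions and their derivatives are martingales. We omit the argument $Z_s$ where it is clear. Put $\psi_s=\nabla F_s(Z_s,M)$. By (F4),
$$\|\psi_s\|_2\le(1-s)^{-1/2},\qquad E\|\nabla^2F_s\|_F^2\le2(1-s)^{-2}. \tag{7}$$

For $s>0$, define
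$$\Sigma_s=sI+WW^\top,\quad G_s=W^\top\Sigma_s^{-1},\quad\Gamma_s=I-G_sW,\quad d_s=\Sigma_s^{-1}Z_s-B_s/s.$$
For any smooth vector field $a(z,M)$ of the kind used below, integration by parts in $B_s$ gives
$$E\langle a,d_s\rangle=E\big[\langle a,\Sigma_s^{-1}Z_s\rangle-\operatorname{div}a\big]. \tag{8}$$

**Step 1: the effect of the record.** Compare the law of $(c,M,Z_s)$ with the law in which $M$ is independent of $c$ and $h=0$. The divergence is at most $m+K^2\tau^2/(2s)$. By the chain rule,
$$E\,\mathrm{KL}\big(\mathrm{Law}(c\mid Z_s,M)\,\|\,\mathcal N(G_sZ_s,\Gamma_s)\big)\le m+\frac{K^2\tau^2}{2s}. \tag{9}$$
We have $sd_s=W(c-G_sZ_s)+h$ and $\|W\Gamma_s^{1/2}\|\le\sqrt s$. Applying (F1) in whitened coordinates gives
$$\rho_s:=\|E[d_s\mid Z_s,M]\|_2\le\sqrt{2m/s}+2K\tau/s. \tag{10}$$

**Step 2: replacing the subject by the image.** We claim that
$$|E\langle w(c)-\bar w(X),\nabla F\rangle|\le C\lambda(\sqrt m+\tau). \tag{11}$$
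Let $a_s(z)=Ew(G_sz+\Gamma_s^{1/2}\xi)$. Then $a_1=\bar w$, and $\|Da_s\|\le C\lambda$ for $s\ge\frac12$. The martingale property gives $E\langle w(c),\nabla F\rangle=E\langle w(c),\psi_{1/2}\rangle$. By (F1), (7) and (9), this differs from $E\langle a_{1/2},\psi_{1/2}\rangle$ by at most $C\lambda(\sqrt m+\tau)$.

Let $p_s$ be the density of $\mathcal N(0,\Sigma_s)$. Since $a_s$ is the posterior mean of $w(c)$ when $h=0$, both $p_s$ and $p_sa_s$ solve the heat equation. Therefore
$$\partial_sa_s=\tfrac12\Delta a_s-Da_s\,\Sigma_s^{-1}z.$$
Itô's formula and (8) give
$$\frac{d}{ds}E\langle a_s,\psi_s\rangle=E\big[\operatorname{div}(Da_s^\top\nabla F_s)-\langle Da_s^\top\psi_s,\Sigma_s^{-1}Z_s\rangle\big]=-E\langle Da_s^\top\psi_s,d_s\rangle.$$
The vector $Da_s^\top\psi_s$ is a function of $(Z_s,M)$. Hence this derivative has absolute value at most $C\lambda\rho_s(1-s)^{-1/2}$. Integrating over $[\frac12,1]$ proves (11).

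**Step 3: an identity for the estimator.** Let $\omega_s=\Sigma^{-1}\Sigma_sw_s$, so that $\omega_1=\bar w$ and $\omega_0=Rw_0$. Convolving (3) gives
$$\phi_s(z)=\langle\omega_s(z),\Sigma_s^{-1}z\rangle-\operatorname{div}\omega_s(z),$$
and hence
$$\nabla\phi_s=\Sigma^{-1}w_s+D\omega_s^\top\Sigma_s^{-1}z-\nabla\operatorname{div}\omega_s.$$
Apply (8) to the field $D\omega_s\nabla F_s$. This gives
$$\gamma_s:=E\langle D\omega_s\,\psi_s,d_s\rangle=E\langle\nabla\phi_s,\psi_s\rangle-E\big[\langle\Sigma^{-1}w_s,\psi_s\rangle+\operatorname{tr}(D\omega_s\nabla^2F_s)\big]. \tag{12}$$
By Itô's formula, the last expectation equals $\frac d{ds}E\langle\omega_s,\psi_s\rangle$. By the Itô isometry,
$$E[(\phi_u(X)-\beta_u(\theta))F]=\int_0^1E\langle\nabla\phi_s,\psi_s\rangle\,ds .$$
Integrating (12) therefore yields
$$E[(\phi_u(X)-\beta_u(\theta))F]=E\langle\bar w(X),\nabla F\rangle-E\langle Rw_0(\theta),\psi_0\rangle+\int_0^1\gamma_s\,ds.$$
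Also $E[\langle u,v\rangle F]=E\langle u,\psi_0\rangle$, and (2) says that $u(c)=w(c)-Rw_0(Wc)$. Subtracting,
$$E[\zeta_uF]=E\langle w(c)-\bar w(X),\nabla F\rangle+E\langle R(w_0(\theta)-w_0(Wc)),\psi_0\rangle-\int_0^1\gamma_s\,ds. \tag{13}$$

**Step 4: bounding the terms.** The first term of (13) is bounded by (11). The second is at most $C\lambda\tau$ in absolute value.

For the third we have two bounds. Since $\|D\omega_s\|\le C\lambda$, the definition of $\gamma_s$ gives
$$|\gamma_s|\le C\lambda\rho_s(1-s)^{-1/2}.$$
For $s\le\frac12$, the right side of (12) gives $|\gamma_s|\le C(1+\tau)$. Here we use (7), the bound $\|D\omega_s\|_F\le C$ from (F4), and $\|\nabla\phi_s\|_2\le\|\nabla\phi_u(X)\|_2\le C(1+\tau)$ from Lemma 1.

Use the second bound on $[0,\lambda/2]$ and the first elsewhere. By (10),
$$\int_0^1|\gamma_s|\,ds\le C\lambda\big(\sqrt m+(1+\tau)L\big).$$
This proves the inequality. If $\tau=m=0$, then (10) and (11) show that every term of (13) vanishes. ∎

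At $\tau=0$, the variable $\zeta_u$ has conditional mean zero given $X_0$, and also given $c$. Hence
$$\eta_u=\phi_u(X_0)-\beta_u(Wc)$$
is the orthogonal projection of $\langle u,v\rangle$ onto the sums $f(X_0)+o(c)$. Consequently,
$$\mathcal I(u,u')=E[\eta_u\langle u',v\rangle]=E[\eta_u\eta_{u'}],\qquad\mathcal I(u,u)\le K^2. \tag{14}$$
This proves the properties of $\mathcal I$ stated in Section 3.3.

### S.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Put $\epsilon=\lambda\sqrt L$, and write $O(\epsilon)$ for a term of $L^2$ norm at most $C\epsilon$. Let
$$\theta=Wc+U(c)t,\qquad \ell=U(c)^\top v,\qquad \zeta=\ell-\phi(X)+\beta(\theta),\qquad\eta=\phi(X_0)-\beta(Wc).$$
Apply Lemma 1 conditionally on $(g,b)$ and average. This gives
$$\phi(X)=\phi(X_0)+\mathcal It+O(\epsilon),\qquad\beta(\theta)=\beta(Wc)+\mathcal It+O(\epsilon). \tag{15}$$
The same relations hold for the calibration images, with $t=-b$. Since $I-A\mathcal I=A$, the residual $r=g-\hat t(X)-\hat b_\infty$ satisfies both
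$$r=A(g-\ell+\zeta)+O(\epsilon)\qquad\text{and}\qquad r=A(g-\eta)+O(\epsilon). \tag{16}$$
The vector $\eta$ is independent of $g$ and has covariance $\mathcal I$ by (14). Thus
$$\mathrm{MSE}_{\rm dec}(\infty)=\operatorname{tr}A^2+\operatorname{tr}(A\mathcal IA)+O(\epsilon)=\operatorname{tr}A+O(\epsilon). \tag{17}$$

Now take any record $M$ of size at most $m$. Append to it the noisy offset $\tilde b=\hat b_\infty+\lambda\xi$, and write $M'=(M,\tilde b)$. By Lemma 1 and (15), $E|\hat b_\infty|^2\le C$. The two parts of $M'$ are independent given $(c,b)$, so the capacity formula for a Gaussian channel gives
$$I(M';c\mid b)\le m+\log(1+C/\lambda^2)\le m+CL.$$

Let $\mathcal G=\sigma(X,M',b)$. For a test function $F(X,M',b)$, integration by parts in $g$ and in $v$ gives
$$E[gF]=E[U^\top\nabla F]=E[\ell F].$$
Hence $E[g-\ell\mid\mathcal G]=0$. Next, apply Lemma 2 conditionally on $(g,b)$, square the bound and average. With Jensen's inequality, this gives $\|E[\zeta\mid\mathcal G]\|_2\le C\lambda(\sqrt m+L)$.

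Put $\tilde r=r-\lambda\xi=g-\hat t(X)-\tilde b$. By (16), $\|E[\tilde r\mid\mathcal G]\|_2\le C\lambda(\sqrt m+L)$. The vector $\xi$ is independent of $r$, and $\hat t(X)+\tilde b$ is $\mathcal G$-measurable. Therefore
$$E|r|^2\le E|\tilde r|^2=E|g-E[g\mid\mathcal G]|^2+E|E[\tilde r\mid\mathcal G]|^2.$$
The first term on the right is at most the error of any estimator based on $(X,M,b)$. This proves the case $S=\infty$.

For finite $S$, the difference $\hat b_S-\hat b_\infty$ is an average of $S$ terms. Given the subject, these are centered, independent of each other and independent of $r$. Thus $\mathrm{MSE}_{\rm dec}(S)=\mathrm{MSE}_{\rm dec}(\infty)+\nu/S$, where by (15)
$$\nu=E|A(\phi(X_1)-\beta(\theta_0))|^2=\operatorname{tr}(A\mathcal IA)+O(\epsilon).$$
By (17),
$$\nu\le\mathrm{MSE}_{\rm dec}(\infty)-\operatorname{tr}A^2+C\epsilon\le\mathrm{MSE}_{\rm dec}(\infty)+C\epsilon^2.$$
The last step uses $\operatorname{tr}A^2\ge(1+K^2)^{-2}$ and the inequality of arithmetic and geometric means. Combining this with the case $S=\infty$ completes the proof. ∎

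*Proof of Corollary 1.* Let $u$ be a column of $U$. Since $W^\top u=0$, we have $R\bar u=0$, $w=u$ and $\Sigma^{-1}\bar u=\bar u$. Integration by parts gives
$$\beta_u(Wc)=E\big[\langle\bar u(X_0),v\rangle-\operatorname{div}\bar u(X_0)\,\big|\,c\big]=0.$$
By (15), $\ell=\phi(X)-\mathcal It+\zeta+O(\epsilon)$. Integration by parts in $t$ and $v$ gives $E[\Sigma_t^{-1}t-\ell\mid X]=0$. Lemma 2 with $m=0$, applied conditionally on $t$, now yields
$$(\Sigma_t^{-1}+\mathcal I)E[t\mid X]=\phi(X)+O(\lambda L).$$
Finally, $E[g\mid X]=\Sigma_t^{-1}E[t\mid X]$. The excess error of any function of $X$ is its squared $L^2$ distance from $E[g\mid X]$. ∎

### S.5 Proof of Theorem 2

Let $N=\lfloor K^2/\lambda^2\rfloor$, $p=n=4N$, $W=I$ and $b=0$. Divide the coordinates into $2N$ pairs, and assign $N$ pairs to each gaze angle. On an assigned pair $c^i=(c^i_1,c^i_2)$, the corresponding column of $U$ equals
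$$\lambda\,\frac{(c^i_2,\,-c^i_1)}{\max(1,|c^i|)}.$$
The column is zero on the other pairs. Assumption A holds, because projection onto the unit disk is 1-Lipschitz. The pairs can be pictured as Fourier coefficients of a texture, which a small translation rotates.

Given $g$, the pairs of $X$ are independent and rotation invariant. Their radial laws do not change when $g$ is replaced by $-g$. Hence $E[g\mid X]=0$. Since $g$ is also independent of any record, $E\langle g,f(X)+o\rangle=0$. The error is therefore at least $E|g|^2=2$.

For the second claim, consider $g_1$ and its first $j$ pairs. Store the sign $s_i$ of the second coordinate of each pair in one calibration image. Sending signs is a standard scheme in correlation testing; see [14]. At test time, compute
$$T=\sum_{i\le j}s_iX^i_1=\lambda g_1\sum_{i\le j}Y_i+\sum_{i\le j}s_i(c^i_1+v^i_1),\qquad Y_i=\frac{s_ic^i_2}{\max(1,|c^i|)}.$$
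The $Y_i$ are i.i.d. in $[-1,1]$. Their mean is an absolute constant $\mu>0$, because $E[s_i\mid c]$ has the sign of $c^i_2$. Thus
$$E[g_1T]=\lambda j\mu,\qquad ET^2\le\lambda^2j^2\mu^2+3j.$$
The best multiple of $T$ estimates $g_1$ with error at most $(1+\lambda^2j\mu^2/3)^{-1}$. Treat $g_2$ in the same way, and take $c_0=\mu^2/3$. ∎

### S.6 Proof of Theorem 3

Constants here may depend on $q$. Let $\tilde\beta_y$ be $\beta_{u_y}(Wc)$ rounded to a multiple of $\lambda$. Its entropy is at most $CL$, because its second moment is at most $C$. Set
$$o_y=\log\pi_y-\tilde\beta_y-\tfrac12\mathcal I(u_y,u_y),\qquad M'=(M,\tilde\beta_1,\dots,\tilde\beta_q).$$
Then $I(M';c)\le m+CL$. Put $\delta=\lambda(\sqrt m+L)$.

For $0\le a\le1$, let $P_{y,a}$ be the law of $(Wc+au_y(c)+v,\,M')$. Let $p_{y,a}$ be the conditional density of the image given $M'$. By Lemmas 1 and 2,
$$\partial_a\log p_{y,a}=E_{y,a}[\langle u_y,v\rangle\mid X,M']=\phi_{u_y}(X)-\tilde\beta_y-a\,\mathcal I(u_y,u_y)+r_{y,a},$$
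where $r_{y,a}$ has norm at most $C\delta$ in $L^2(P_{y,a})$.

Given $c$, the images under $P_{y',1}$ and $P_{y,a}$ are Gaussian with identity covariance and means at most $2K$ apart. Hence
$$E_{y,a}\big(dP_{y',1}/dP_{y,a}\big)^2\le e^{4K^2}.$$
By Cauchy–Schwarz, $E|r_{y,a}|\le C\delta$ under the actual law of $(X,M')$.

Integrate over $a$, noting that $p_{y,0}$ does not depend on $y$. The posterior of $y$ given $(X,M')$ is proportional to
$$\exp\{\phi_{u_y}(X)+o_y+r_y\},\qquad r_y=\int_0^1r_{y,a}\,da,\qquad E\max_y|r_y|\le C\delta.$$
Dropping the $r_y$ changes this probability vector by at most $2\max_y|r_y|$ in $\ell_1$. Our rule therefore has risk within $C\delta$ of the Bayes risk given $(X,M')$. That Bayes risk is at most the risk of any rule based on $(X,M)$. ∎

### S.7 Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Work at $t=0$. Write $X=Z+B'$ and $Z=\theta+B$, where $B,B'$ are independent $\mathcal N(0,I/2)$ vectors. Let $e^{-\Phi}$ be the density of $Z$, and put $a(z)=E[u(\theta)\mid Z=z]$. Differentiation gives
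$$\nabla\Phi(z)=2(z-E[\theta\mid z]),\quad\nabla^2\Phi=2I-4\operatorname{Cov}(\theta\mid z),\quad Da=2\operatorname{Cov}(u,\theta\mid z).$$
The posterior of $\theta$ is $(2+K^{-2})$-strongly log-concave. By (F1),
$$\nabla^2\Phi\succeq\kappa I,\quad\kappa=(K^2+\tfrac12)^{-1},\qquad\|Da\|\le\lambda.$$
Higher derivatives of $\Phi$ and $a$ are multiples of posterior cumulants, so they are bounded uniformly in $z$. These bounds may depend on $n$ and are used only for regularity.

**Step 1: splitting $a$ into a gradient and a rotation.** Let $Y_s$ solve $dY_s=-\nabla\Phi(Y_s)\,ds+\sqrt2\,d\tilde B_s$ with $Y_0=z$, and let $J_s=D_zY_s$. Since $\dot J_s=-\nabla^2\Phi(Y_s)J_s$, we have $\|J_s\|\le e^{-\kappa s}$. By variation of constants and induction, higher derivatives of the flow also decay exponentially. Hence
$$\omega(z)=\int_0^\infty E[J_s^\top a(Y_s)]\,ds$$
is smooth and bounded, with bounded derivatives. By the Feynman–Kac formula, it solves
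$$-\Delta\omega+D\omega\,\nabla\Phi+\nabla^2\Phi\,\omega=a.$$
Put $\chi=\langle\nabla\Phi,\omega\rangle-\operatorname{div}\omega$ and $\Omega=D\omega-D\omega^\top$. The last equation becomes
$$a_i-\partial_i\chi=\sum_j\big(\Omega_{ij}\,\partial_j\Phi-\partial_j\Omega_{ij}\big). \tag{18}$$
When we differentiate $J_s^\top a(Y_s)$, the term containing second derivatives of the flow is symmetric. It cancels from $\Omega$, leaving
$$\Omega=\int_0^\infty E\big[J_s^\top(Da-Da^\top)(Y_s)J_s\big]\,ds,\qquad\|\Omega\|\le\lambda/\kappa.$$

Let $H(z,M)$ be smooth in $z$, with derivatives of polynomial growth. Antisymmetry gives $\operatorname{tr}(\Omega\nabla^2H)=0$. By (18) and integration by parts in $B$,
$$E\langle a-\nabla\chi,\nabla H\rangle=E\langle\Omega^\top\nabla H,\nabla\Phi(Z)-2B\rangle=2E\langle\Omega^\top\nabla H,\theta-E[\theta\mid Z]\rangle. \tag{19}$$

**Step 2: the offset estimator.** For $H=\chi$, the right side of (19) vanishes. At noise variance $\frac12$, the statistic $\chi(Z)-E[\chi(Z)\mid\theta]$ therefore has response $E\langle u,\nabla\chi\rangle=E|\nabla\chi|^2$. By (F1) applied to $B$, its second moment is at most $\frac12E|\nabla\chi|^2$. Thus
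$$P_{\rm dec}(1/2)\ge2E|\nabla\chi|^2. \tag{20}$$

**Step 3: an arbitrary record.** Take a test function $F(X,M)$ as in Lemma 2, with $\|F\|_2\le1$. Let $H(z,M)$ be its convolution with the law of $B'$. By (F4), $\|\nabla H\|_2\le\sqrt2$. By (19), the response of $F$ is
$$E\langle u,\nabla H\rangle=E\langle\nabla\chi,\nabla H\rangle+E\langle u-a,\nabla H\rangle+2E\langle\Omega^\top\nabla H,\theta-E[\theta\mid Z]\rangle.$$
We have $I(M;\theta\mid Z)\le m$, because $M$ and $Z$ are independent given $\theta$. Applying (F1) to the posterior gives
$$\|E[u\mid Z,M]-a(Z)\|_2\le\lambda\sqrt m,\qquad\|E[\theta\mid Z,M]-E[\theta\mid Z]\|_2\le\sqrt m.$$
The response is therefore at most
$$\sqrt2\,\|\nabla\chi\|_2+\sqrt2\,(1+2/\kappa)\lambda\sqrt m$$
in absolute value. Since $1+2/\kappa=2(1+K^2)$, the theorem follows from (20). ∎

*Proof of Proposition 1.* The law of $\theta$ is invariant under multiplication by $e^{is}$. Differentiating in $s$ gives $E\langle\nabla f(X),u(\theta)\rangle=0$ for smooth compactly supported $f$. By density, every square-integrable $f(X)$ has zero response. So does every $o(\theta)$. Hence $P_{\rm dec}=0$.

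Now store $M=\operatorname{sign}\operatorname{Re}\det Q$, and let
$$F=M\operatorname{Im}\det\big(X/(2\sqrt N)\big).$$
The determinant is multilinear and the noise entries are independent and centered. Its mean given $Q$ is therefore $(1+it/N)^N\det Q$. Since $\det Q$ is uniform on the unit circle, the response of $F$ is $E|\operatorname{Re}\det Q|=2/\pi$.

At $t=0$, unitary invariance of the noise gives $EF^2\le E|\det(I+v/(2\sqrt N))|^2$. Expand the determinant in principal minors of $v$. These are orthogonal in $L^2$, and a minor of order $k$ has second moment $k!\,2^k$. Thus
$$EF^2\le\sum_{k=0}^N\binom Nk\frac{k!}{(2N)^k}\le2.$$
The precision is at least $2/\pi^2$. ∎
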